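\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand\R{\mathbb{R}}
\renewcommand\P{\mathbf{P}}
\newcommand\E{\mathbf{E}}
\newcommand\eps{\epsilon}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{Dictionary learning at the rank threshold and $l_1$ bounds for sparse matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that $Y=AX$, where $A$ is an invertible $n\times n$ matrix and $X$ is a random $n\times p$ matrix whose entries are non-zero with probability $\theta\le\alpha/\sqrt n$. After the work of Spielman, Wang and Wright and of Luh and Vu, it was shown by Adamczak and by B{\l}asiok and Nelson that $A$ and $X$ can be recovered efficiently from $Y$ once $p\ge Cn\log n$.

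We find the threshold for efficient recovery, including its constant. For every $\eps>0$, and $\alpha$ small enough, $(1+\eps)\max\{n,\theta^{-1}\log n\}$ samples suffice for a polynomial time algorithm. With $1-\eps$ in place of $1+\eps$, no algorithm succeeds. When $\theta n\ge\log^{10}n$, the same algorithm needs only $n+O((\theta n)^2\log^2n)$ samples, which can be as few as $n$ plus a power of $\log n$.

The proofs rest on a lower bound for $\|X^Tv\|_1$ that holds down to the threshold for $X$ to have full rank, and on an estimate for the pseudoinverse of an almost square sparse matrix.
\end{abstract}
\maketitle

\section{Introduction}

Consider a product $Y=AX$ of an invertible $n\times n$ matrix $A$ and a sparse $n\times p$ matrix $X$, both unknown. This paper is about the following question.

\smallskip
\centerline{\it How many columns must $Y$ have before $A$ and $X$ can be computed from it?}
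\smallskip

\noindent In dictionary learning the columns of $Y$ are samples, each built from a few columns of the dictionary $A$; see \cite{OF,SWW} for the origin of the problem and its applications. Rescaling or permuting the rows of $X$ can be compensated in $A$, so \emph{recovery} always means exact recovery up to these operations. \emph{Efficient} means polynomial time, with linear programming as a subroutine.

We use the Bernoulli-subgaussian model of Spielman, Wang and Wright \cite{SWW}. The entries of $X$ are
\[
x_{ia}=\chi_{ia}\xi_{ia},
\]
where all factors are independent, the $\chi_{ia}$ are indicators with mean $\theta$, and the $\xi_{ia}$ are copies of a subgaussian variable $\xi$ with mean $0$ and variance $1$. The law of $\xi$ need not be symmetric. Since we are after sharp constants, we keep this law fixed as $n\to\infty$ and assume $\P(\xi=0)=0$. An atom at zero can be absorbed into $\theta$.

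For $2/n\le\theta\le\alpha/\sqrt n$, the algorithm ER-SpUD of \cite{SWW} succeeds when $p\ge Cn^2\log^2n$, and its authors conjectured that $Cn\log n$ samples are enough. Luh and Vu \cite{LV} isolated the concentration problem behind the analysis. With $\mu_v:=\E\|X^Tv\|_1$, they proved that for fixed $\delta>0$ and $p\ge Cn\log^4n$, with probability $1-o(1)$,
\begin{equation}\label{conc}
\big|\|X^Tv\|_1-\mu_v\big|\le\delta\mu_v\qquad\text{for all }v\in\R^n.
\end{equation}
They stated the same bound for recovery. B{\l}asiok and Nelson \cite{BN} showed that this requires a change in ER-SpUD, for instance trying all pairs of columns. With that change the conjecture was settled independently in \cite{Ad} and \cite{BN}.

\begin{theorem}[Adamczak; B{\l}asiok and Nelson]\label{old}
There are constants $C,\alpha>0$ such that for $2/n\le\theta\le\alpha/\sqrt n$ and $p\ge Cn\log n$, one can efficiently recover $A$ and $X$ with probability $1-o(1)$.
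\end{theorem}

To our knowledge this is the best published bound in this range of $\theta$. Denser Gaussian coefficients can be handled with many more samples \cite{SQW}. The results of \cite{DH,MW} on the related problem of one sparse vector planted in a Gaussian subspace also require $p/n$ to be large.

There are two evident obstructions to recovery: $X$ may have fewer columns than rows, or it may have a zero row. They disappear at about
\[
p_*:=\max\{n,\ \theta^{-1}\log n\}.
\]
Our first result is that as soon as they disappear, $\|X^Tv\|_1$ is comparable to its mean for every $v$.

\begin{theorem}\label{thm:l1}
For every $0<\eps\le1$ there are constants $c,C>0$ such that the following holds for $2/n\le\theta\le1/\log n$. If $p\ge(1+\eps)p_*$, then with probability $1-o(1)$, for all $v\in\R^n$,
\[
\|X^Tv\|_1\ge c\mu_v\qquad\text{and}\qquad\big|\|X^Tv\|_1-\mu_v\big|\le C\sqrt{p_*/p}\;\mu_v .
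\]
If $p\le(1-\eps)p_*$, then with probability $1-o(1)$ there is $v\ne0$ with $X^Tv=0$.
\end{theorem}

In particular, \eqref{conc} holds for $p\ge C\delta^{-2}p_*$. Our main result is that $p_*$ is also the threshold for efficient recovery.

\begin{theorem}\label{thm:main}
For every $0<\eps\le1$ there is $\alpha>0$ such that the following holds for $2/n\le\theta\le\alpha/\sqrt n$. If $p\ge(1+\eps)p_*$, then for every invertible $A$ one can efficiently recover $A$ and $X$ with probability $1-o(1)$. If $p\le(1-\eps)p_*$, then every procedure, efficient or not, has success probability $o(1)$ for some invertible $A$.
\end{theorem}

Thus for $2/n\le\theta=o(n^{-1/2})$, insisting on polynomial time does not cost even a constant factor in the number of samples. The algorithm solves $O(p^2)$ linear programs, and the exponent in its running time is absolute. It is given $\theta$ and one constant that depends on $\eps$ and on the law of $\xi$.

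Away from the sparsest case we can go much further, and replace the surplus $\eps n$ by a quantity governed by the sparsity.

\begin{theorem}\label{thm:square}
There are constants $C,\alpha>0$ such that the following holds. If $n^{-1}\log^{10}n\le\theta\le\alpha/\sqrt n$ and
\[
p\ge n+C(\theta n)^2\log^2n,
\]
then for every invertible $A$ one can efficiently recover $A$ and $X$ with probability $1-o(1)$.
\end{theorem}

For example, if a sample uses $\log^{10}n$ columns of $A$ on average, then $n+O(\log^{22}n)$ samples suffice, while $n-1$ do not.

Section \ref{ideas} describes the method and collects elementary estimates. Theorem \ref{thm:l1} is proved in Section \ref{sec:l1}. Section \ref{sec:alg} presents the algorithm and proves Theorem \ref{thm:main}. Section \ref{sec:square} treats almost square matrices and proves Theorem \ref{thm:square}.

\section{The main ideas and lemmas}\label{ideas}

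\subsection{The standard concentration argument}
The matrices $X$ and $Y$ have the same row space $V\subset\R^p$, and the task is to find the rows of $X$ in it. ER-SpUD minimizes $\|z\|_1$ over $z\in V$ subject to $z_j+z_{j'}=1$. Its analysis has two steps. First, the minimizer is \emph{localized}: it is a combination of the few rows that meet column $j$ or $j'$. Second, if the sum of these two columns of $X$ has a dominant entry, then only one row takes part.

Localization needs a lower bound on $\|X^Tv\|_1$, which earlier work obtains by subtracting the deviation from the mean. In \cite{Ad} the mean is at least $cp\sqrt{\theta/n}\|v\|_1$ and the deviation is at most $C\sqrt{\theta p\log p}\|v\|_1$, whence $p\ge Cn\log n$. Near $p_*$ both steps are in trouble. The deviation is of the same order as the mean, and a row may have no entry that is large enough compared with the others in its column.

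\subsection{New ingredients}
We keep the plan of localizing and then selecting, and change three things.

First, we measure $v$ in a norm equivalent to $\mu_v$, a $K$-functional of the kind used in \cite{MS}. The contraction principle, which Adamczak \cite{Ad} brought to this problem, then gives the right upper bound. The lower bound is proved separately, by splitting the sphere according to sparsity. Such splittings are standard for least singular values \cite{RV}, also at the zero row threshold \cite{BR}. For dense matrices, $l_1$ bounds at aspect ratio $1+\eps$ appear in \cite{LPRTV}.

Second, we use two rounds of linear programs. The first has a superlinear penalty, which forces the minimizer to involve \emph{every} row with a sizeable entry in a chosen column. From two such minimizers we keep only signs and supports. This erases the differences in magnitude and gives a linear functional that singles out one row in the second round.

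Third, localization requires only one inequality for each program, involving a subgradient that is independent of almost all rows. When $p-n=o(n)$ we prove this inequality without any uniform $l_1$ bound. We use a least squares dual certificate, a device familiar from sparse recovery \cite{Fu}. To estimate it, we follow the projection onto $\ker X$ as the rows are exposed, and then apply a leave-one-out bootstrap in the spirit of local laws \cite{EKYY}.

\subsection{Elementary estimates}
Throughout,
\[
k:=\theta p,\qquad L:=\log n,
\]
and $n$ is large. Constants may depend on $\eps$ and on the law of $\xi$. The rows of $X$ are $x^i$, its columns are $X_a$, and $\|z\|_0$ is the size of the support of $z$. A \emph{model} vector or matrix has independent entries distributed as $x_{11}$. The \emph{mass} of a vector $x$ on a set $S$ is
\[
m_S(x):=\sum_{a\in S,\ x_a\ne0}(1+|x_a|).
\]

\begin{lemma}\label{mgf}
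Let $x$ be a model vector and $u$ a fixed vector.

(a) For all real $t$, $\E e^{t\ip xu}\le\exp\big(C\theta t^2\|u\|_2^2e^{Ct^2\|u\|_\infty^2}\big)$.

(b) If $\|u\|_2\le\sigma$ and $\|u\|_\infty\le\tau$, then for each $D>0$ we have $|\ip xu|\le C_D(\sigma\sqrt{\theta L}+\tau L)$ with probability at least $1-n^{-D}$. This remains true if each $u_a$ is a function of $x_1,\dots,x_{a-1}$ and the two bounds on $u$ hold surely.

(c) For each $\delta>0$ there is $\gamma(\delta)>0$ such that $\E e^{12m_S(x)/\delta}\le e^k$ whenever $\theta|S|\le\gamma(\delta)k$.
\end{lemma}

\begin{proof}
As $\E e^{s\xi}\le e^{Cs^2}$, we have $\E e^{sx_a}=1+\theta(\E e^{s\xi}-1)\le\exp(C\theta s^2e^{Cs^2})$. This gives (a). For $|t|=\min\{1/\tau,\sqrt{L/\theta}/\sigma\}$ it also gives $\E e^{t\ip xu}\le e^{CL}$, by successive conditioning when $u$ is random. Markov's inequality yields (b). The expectation in (c) is at most $\exp(\theta|S|\,\E e^{12(1+|\xi|)/\delta})$.
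\end{proof}

Given a constant $0<c_0<1$, call column $j$ an \emph{anchor} of row $i$ if $|x_{ij}|\ge c_0$ and $\|X_j\|_\infty\le k^{1/4}$.

\begin{lemma}\label{rows}
There are constants $c_0,C_0$ such that if $p\ge n$ and $k\ge(1+\eps)L$, then the following hold with probability $1-o(1)$.

(a) Every row has total mass at most $C_0k$ and at least $2c_0k$ anchors. In particular $\|x^i\|_1\ge2c_0^2k$.

(b) If also $p\le n^2$, then $\|X_j\|_0+\|X_j\|_2^2\le C_0k$ and $\|X_j\|_\infty\le C_0\sqrt L$ for all $j$.
\end{lemma}

\begin{proof}
If $H$ is the mass of a row, or $H=\|X_j\|_0+\|X_j\|_2^2$, then $\E e^{cH}\le e^{Ck}$. Since $k\ge L$, the upper bounds follow from Markov's inequality, the subgaussian tail and the union bound.

Take $c_0$ so small that $\P(|\xi|<c_0)\le\eps/8$. Since $\theta n\,\P(|\xi|>k^{1/4})=o(1)$, the number of anchors of a row is binomial with mean $\nu\ge(1-\eps/4)k\ge(1+\eps/2)L$. For any $t>0$, it is below $2c_0k$ with probability at most $\exp(2c_0kt-(1-e^{-t})\nu)$. Choosing $t$ large and then $c_0$ small makes this at most $n^{-1-\eps/4}$.
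\end{proof}

\section{Proof of Theorem \ref{thm:l1}}\label{sec:l1}

Suppose first that $p\le(1-\eps)p_*$. If $p<n$, then $X^T$ has a kernel. Otherwise $k\le(1-\eps)L$, and the rows vanish independently with probability $(1-\theta)^p\ge n^{-1+\eps/2}$. So one of them vanishes with probability $1-o(1)$. In the rest of the section, $p\ge(1+\eps)p_*$.

\subsection{The norm and the upper bound}
Define a norm and its dual by
\[
N(v):=\min_{v=v'+v''}\big(\|v'\|_1+\theta^{-1/2}\|v''\|_2\big),\qquad N^*(b)=\max\{\|b\|_\infty,\sqrt\theta\|b\|_2\}.
\]
Since $\E|\ip{X_1}v|\le\min\{\theta\|v\|_1,\sqrt\theta\|v\|_2\}$, we have
\begin{equation}\label{mean}
\E|\ip{X_1}v|\le\theta N(v).
\end{equation}
The next lemma includes weights, which will be needed in Section \ref{sec:alg}.

\begin{lemma}\label{upper}
Let $\theta\le1/L$, let $Z$ be a model matrix with at most $n$ rows, and fix weights $w_a\ge0$ and $t>0$. With probability at least $1-n^{-10}$,
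\begin{align*}
\Delta&:=\sup_{N(v)\le1}\Big|\sum_aw_a\big(|\ip{Z_a}v|-\E|\ip{Z_a}v|\big)\Big|\\
&\le C\Big(\theta\sqrt n\|w\|_2+\frac Lt+\theta t\|w\|_2^2e^{Ct^2\|w\|_\infty^2}\Big).
\end{align*}
\end{lemma}

\begin{proof}
Assume $w\neq0$. Put $q=\lceil10L\rceil$ and $b=\sum_a\sigma_aw_aZ_a$, where the $\sigma_a$ are independent random signs. Symmetrization and contraction \cite[Lemma 6.3 and Theorem 4.12]{LT} cost a factor $2$ each and give
\[
\|\Delta\|_{L^q}\le4\Big\|\sup_{N(v)\le1}|\ip bv|\Big\|_{L^q}=4\|N^*(b)\|_{L^q}.
\]
Condition on the signs. The $b_i$ are then independent, with $\E b_i^2=\theta\|w\|_2^2$. Set $u=\theta\sqrt n\|w\|_2$ and $H=\sum_i\min\{1,b_i^2/u^2\}$. Then
\[
N^*(b)\le\max\{u,\|b\|_\infty\}(1+\theta H)^{1/2}.
\]
A variable $Q\ge0$ with $\E e^Q\le e^h$ satisfies $\P(Q>h+s)\le e^{-s}$, and so $\|Q\|_{L^q}\le h+q$. As $\E e^H\le e^{2\E H}\le e^{2/\theta}$, we get $\|1+\theta H\|_{L^q}\le3+\theta q\le C$. In the same way, Lemma \ref{mgf}(a) gives
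\[
t\,\big\|\|b\|_\infty\big\|_{L^{2q}}\le\log(2n)+C\theta t^2\|w\|_2^2e^{Ct^2\|w\|_\infty^2}+2q.
\]
The Cauchy--Schwarz inequality now bounds $\|\Delta\|_{L^q}$ by the stated quantity. Finally, $\P(\Delta>e\|\Delta\|_{L^q})\le e^{-q}$.
\end{proof}

Take all $w_a=1$ and $t=\sqrt{L/k}$. With probability $1-o(1)$, for all $v$,
\begin{equation}\label{up}
\big|\|X^Tv\|_1-\mu_v\big|\le C\sqrt{p_*/p}\;kN(v),\qquad\|X^Tv\|_1\le C_1kN(v),
\end{equation}
where $C_1\ge1$. We will show that with probability $1-o(1)$, for all $v$,
\begin{equation}\label{low}
\|X^Tv\|_1\ge c_1kN(v).
\end{equation}
Taking expectations and using \eqref{mean} then gives $c_1kN(v)/2\le\mu_v\le kN(v)$, and the theorem follows.

Call $v$ a \emph{unit} vector if $N(v)=1$. Let $v_{>s}$ be $v$ with its $s$ largest coordinates, in absolute value, replaced by zero. We use three observations.

\begin{enumerate}
\item[(i)] Suppose that \eqref{up} holds and that $\|X^Tv\|_1\ge ckN(v)$ for all $s$-sparse $v$, where $c\le1$. By the triangle inequality, $\|X^Tv\|_1\ge ck/2$ for every unit $v$ with $N(v_{>s})\le c/(4C_1)$.
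\item[(ii)] If $v$ is a unit vector and $N(v_{>s})>\eta$, then $\ip{X_1}{v_{>s}}$ has standard deviation $\sqrt\theta\|v_{>s}\|_2>\eta\theta$. Moreover $\|v_{>s}\|_\infty\le\max\{1/s,\sqrt{\theta/s}\}$, as one sees by pairing $v$ with the signs of its $s$ largest coordinates.
\item[(iii)] For $0<\tau\le1$, any set of unit vectors in an $s$-dimensional subspace contains a net of mesh $\tau/(2C_1)$, in the norm $N$, with at most $(5C_1/\tau)^s$ points. This is the usual volume bound. If \eqref{up} holds and $\|X^Tv\|_1\ge\tau k$ on the net, then $\|X^Tv\|_1\ge\tau k/2$ on the set.
\end{enumerate}

\subsection{Very sparse vectors}
Here we adapt the collision count of \cite{BGIKS}. Put $\delta=c_0^2/2$, $\gamma_0=\min\{1/2,\gamma(\delta)/C_0\}$ and $s_0=\lfloor\gamma_0/\theta\rfloor$. Take distinct indices $i_1,\dots,i_t$ with $t\le s_0$. Let $Q_u$ be the mass of $x^{i_u}$ on the union of the supports of $x^{i_1},\dots,x^{i_{u-1}}$. Set $Q_u=0$ if this union has more than $C_0ks_0$ elements, which does not happen on the event of Lemma \ref{rows}.

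Exposing the rows in order and using Lemma \ref{mgf}(c), we find
\[
\P(Q_1+\dots+Q_t>\delta kt)\le e^{-11kt}\le n^{-11t}.
\]
So with probability $1-o(1)$ we have $Q_1+\dots+Q_t\le\delta kt$ for all such sequences.

Now let $v$ be $s_0$-sparse, and list its support so that $|v_{i_1}|\ge|v_{i_2}|\ge\cdots$. In each column, bound $|\ip{X_a}v|$ from below by the absolute value of its first non-zero term minus those of the later terms. Summation by parts then gives
\[
\|X^Tv\|_1\ge\sum_u|v_{i_u}|\big(\|x^{i_u}\|_1-2Q_u\big)\ge(2c_0^2-2\delta)k\|v\|_1\ge c_0^2kN(v).
\]
By (i), this settles all unit vectors with $N(v_{>s_0})\le\eta_0:=c_0^2/(4C_1)$.

\subsection{Moderately sparse vectors}
Fix a unit vector $v$ with $N(v_{>s_0})>\eta_0$. By (ii), $S=\ip{X_1}{v_{>s_0}}$ has standard deviation $\sigma>\eta_0\theta$, and $\|v_{>s_0}\|_\infty\le C\theta$. Hence
\[
\E S^4\le3\sigma^4+C\sigma^2\|v_{>s_0}\|_\infty^2\le C\sigma^4,
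\]
and the Paley--Zygmund inequality gives $\P(|S|\ge\sigma/2)\ge c$. Independently of $S$, the column $X_1$ vanishes on the $s_0$ erased coordinates with probability at least $1-\theta s_0\ge1/2$. So $\P(|\ip{X_1}v|\ge\eta_0\theta/2)\ge c/2$. By Chernoff's bound there is a constant $0<c_2\le1$ such that
\[
\P(\|X^Tv\|_1<c_2k)\le e^{-c_2p}.
\]
Let $s_1=\min\{n,\lfloor\beta p\rfloor\}$. By (iii), the $s_1$-sparse vectors of this kind have a net of size at most
\[
\binom n{s_1}\Big(\frac{5C_1}{c_2}\Big)^{s_1}\le\Big(\frac{5eC_1}{c_2\beta}\Big)^{\beta p}\le e^{c_2p/2},
\]
if the constant $\beta$ is small. Combining this with the previous subsection, we obtain $0<c_3\le1$ such that, with probability $1-o(1)$, $\|X^Tv\|_1\ge c_3kN(v)$ for all $s_1$-sparse $v$.

If $s_1=n$ we are done. Otherwise, by (i), only the unit vectors with $N(v_{>s_1})>\eta_1:=c_3/(4C_1)$ remain.

\subsection{Spread vectors}
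Fix such a vector. Since $\theta s_1\ge\beta k/2\to\infty$, (ii) gives $\|v_{>s_1}\|_\infty=o(\theta)$, while $\ip{X_1}{v_{>s_1}}$ has standard deviation at least $\eta_1\theta$. Condition on the $s_1$ erased coordinates of $X_1$ and apply the Berry--Esseen theorem. Uniformly in $v$ and $h>0$,
\[
\P(|\ip{X_1}v|\le h\theta)\le h/\eta_1+o(1).
\]
For a fixed $\tau>0$ and large $n$, it follows that
\[
\E e^{-|\ip{X_1}v|/(\tau\theta)}=\int_0^\infty e^{-u}\,\P(|\ip{X_1}v|\le u\tau\theta)\,du\le2\tau/\eta_1.
\]
Therefore $\P(\|X^Tv\|_1\le\tau k)\le(2e\tau/\eta_1)^p$. As $p\ge(1+\eps)n$, the union bound over the net in (iii) gives
\[
(5C_1/\tau)^n(2e\tau/\eta_1)^p\le(C\tau^\eps)^n=o(1)
\]
for a small enough constant $\tau$. This proves \eqref{low}, and with it Theorem \ref{thm:l1}. \qed

\section{The algorithm and Theorem \ref{thm:main}}\label{sec:alg}

\subsection{The algorithm}
Put $W=\lceil k^{1/3}\rceil$, $\lambda=\lceil(C_0+2)k/c_0\rceil$ and
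\[
\rho(t)=\sum_{s=0}^{W-1}(|t|-s)_+ .
\]
This function is convex and piecewise linear, and $\rho(0)=0$. Its slope at a non-integer $t>0$ is $\min\{W,\lceil t\rceil\}$. Hence, for every subgradient $g$ of $\rho$ at $t$,
\begin{equation}\label{rho}
\rho(t)\ge|t|,\qquad\rho(t)\ge\tfrac12|t|\min\{W,|t|\},\qquad|g|\le\min\{W,1+|t|\}.
\end{equation}

\medskip
\noindent\textbf{Algorithm.} Let $V$ be the row space of $Y$.
\begin{enumerate}
\item For each column $j$, let $z^j$ be the lexicographically first minimizer over $V$ of
\[
F_j(z)=\sum_{a\ne j}\rho(z_a)-\lambda z_j .
\]
If there is none, put $z^j=0$.
\item For each pair $j<j'$, set $y_a=\operatorname{sign}(z^j_a)\mathbf 1\{z^{j'}_a\ne0\}$, where $\operatorname{sign}(0)=0$. Add to a list a minimizer over $V$ of
\[
F_{jj'}(z)=\|z\|_1+2|1-\ip yz| .
\]
\item Go through the list in order of increasing $\|z\|_0$, keeping each vector that is not in the span of those already kept. Use the kept vectors as the rows of $\hat X$, and set $\hat A=Y\hat X^T(\hat X\hat X^T)^{-1}$.
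\end{enumerate}
\medskip

A lexicographically first minimizer is found by at most $p+1$ linear programs, so there are $O(p^2)$ programs in all, each of polynomial size. Step 3 is the greedy step of \cite{SWW}.

Surplus samples can be set aside, since $X=A^{-1}Y$ is known once $A$ is. We therefore analyze the algorithm in two settings:
\begin{enumerate}
\item[(I)] $2/n\le\theta\le\alpha/\sqrt n$ and $p=\lceil(1+\eps)p_*\rceil$;
\item[(II)] $L^{10}/n\le\theta\le\alpha/\sqrt n$ and $n+Kk^2L^2\le p\le2n$.
\end{enumerate}
The small constant $\alpha\le1$ and the large constant $K\ge1$ are chosen last. In (II) we use Lemma \ref{rows} with $\eps=1$. In both settings
\[
n\le p\le n^2,\qquad(1+\eps)L\le k\le3\sqrt n,\qquad\theta k\le3\alpha .
\]
We will show that in both settings the algorithm succeeds with probability $1-o(1)$.

The event of Lemma \ref{rows} is used freely, but we never condition on it. Each conditional estimate is applied only when the exposed entries satisfy its hypotheses, and the probability that this event fails is counted once.

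\subsection{The rows that meet one or two columns}
For a set $J$ of one or two columns, let $I=I(J)$ be the set of rows with a non-zero entry in $J$. Let $T=T(J)$ be the union of $J$ and the supports of these rows. By Lemma \ref{rows}, $|T|\le3C_0^2k^2$. We write $V_{I'}$ for the span of the rows in a set $I'$.

A column $a\notin J$ is \emph{private} to $h\in I$ if $h$ is the only row in $I$ with a non-zero entry in column $a$. Let $\Pi_h$ be the set of these columns.

\begin{lemma}\label{private}
With probability $1-o(1)$, for all $J$ and all $h\in I(J)$, the mass of $x^h$ outside $\Pi_h$ is at most $c_0^2k/5$. Consequently $\Pi_h$ contains at least $c_0k$ anchors of $h$, and it carries at least $9/10$ of $\|x^h\|_1$.
\end{lemma}

\begin{proof}
Fix $J$ and $h$, and condition on all rows other than $h$. Let $S$ be the union of the supports of the rows in $I\setminus\{h\}$. If $|S|\le3C_0^2k^2$, then $\theta|S|\le9C_0^2\alpha k$. For small $\alpha$, Lemma \ref{mgf}(c) shows that $m_S(x^h)\le c_0^2k/10$ except with probability $n^{-11}$. Also $m_J(x^h)=O(\sqrt L)=o(k)$ by Lemma \ref{rows}. There are at most $n^5$ choices of $J$ and $h$. The consequences follow from Lemma \ref{rows}(a).
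\end{proof}

Call a vector $g\in\R^p$ \emph{admissible} if
\[
\|g\|_0\le Rk^2,\qquad\|g\|_\infty\le W,\qquad\|g\|_2\le R(k+L^4).
\]
Here $R$ is a large constant depending only on $c_0$ and $C_0$. In particular, vectors supported on $T$ and bounded by $3$ are admissible.

\begin{lemma}\label{small}
Fix $\delta>0$ and let $\alpha$ be small enough. Let $g$ be a fixed admissible vector and $Z$ a model matrix with at most $n$ rows. With probability at least $1-n^{-10}$,
\[
\sum_a|g_a||\ip{Z_a}v|\le\delta kN(v)\qquad\text{for all }v.
\]
\end{lemma}

\begin{proof}
Use \eqref{mean} and Lemma \ref{upper} with $w_a=|g_a|$ and $t=L\log L/k$. We have $\|g\|_1\le\sqrt R\,k\|g\|_2\le3\sqrt{Rn}\|g\|_2$. Since $\theta\le k/n$,
\[
\theta\|g\|_1+\theta\sqrt n\|g\|_2\le C\theta\sqrt n(k+L^4)\le(C\alpha+o(1))k .
\]
Next, $L/t=o(k)$. Finally $t^2W^2=O(L^{2/3}\log^2L)=o(L)$, so the last term in Lemma \ref{upper} is at most $\theta kn^{o(1)}=o(k)$.
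\end{proof}

\subsection{Localization}\label{sub:loc}
Let $\mathcal F_J$ be generated by the columns in $J$ and the rows in $I(J)$. Given $\mathcal F_J$, the other rows vanish on $J$ and form a model matrix on $J^c$.

\begin{lemma}\label{local}
For each $J$, let $g^J$ be an $\mathcal F_J$-measurable vector supported on $T\setminus J$. In either setting, with probability $1-o(1)$, the matrix $X$ has rank $n$, and for every $J$ such that $g^J$ is admissible,
\begin{equation}\label{loc}
|\ip{g^J}z|<\|z_{T^c}\|_1\qquad\text{for all }0\ne z\in V_{I^c}.
\end{equation}
\end{lemma}

\begin{proof}[Proof in setting (I)]
The rank is $n$ by \eqref{low}. Condition on $\mathcal F_J$. Apply Lemma \ref{small} with $\delta=c_1/3$, once to $g^J$ and once to the indicator of $T\setminus J$. Except with probability $2n^{-10}$, every $z=X^Tv$ with $v$ supported on $I^c$ satisfies
\[
\max\{|\ip{g^J}z|,\ \|z_T\|_1\}\le c_1kN(v)/3 .
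\]
Take the union bound over $J$ and compare with \eqref{low}.
\end{proof}

The proof in setting (II) is given in Section \ref{sec:square}. This is the only point at which the two settings differ.

The lemma is used as follows. Suppose that
\[
F(z)=f(z_T)+\sum_{a\notin T}\phi(z_a),
\]
where $\phi(t)\ge|t|$, $\phi(0)=0$, and $f$ is a finite convex function determined by $\mathcal F_J$. Let $z^0$ minimize $F$ over $V_I$. Then $f$ has a subgradient $g$ at $z^0$ that is orthogonal to $V_I$. Choose $z^0$, and then $g$, of least Euclidean norm, and let $g^J$ be the restriction of $g$ to $T\setminus J$. Vectors in $V_{I^c}$ vanish on $J$. So if \eqref{loc} holds, then for $z^1\in V_I$ and $0\ne z\in V_{I^c}$,
\begin{equation}\label{same}
F(z^1+z)\ge F(z^0)+\ip{g^J}z+\|z_{T^c}\|_1>F(z^0).
\end{equation}
Thus \emph{if $g^J$ is admissible, $F$ has the same minimizers over $V$ as over $V_I$}.

\subsection{The first round}

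\begin{lemma}\label{first}
With probability $1-o(1)$ the following hold for all $j$.

(a) Replacing $V$ by $V_{I(j)}$ in Step 1 does not change $z^j$.

(b) If $j$ is an anchor of row $i$, then the coefficient of $x^i$ in $z^j$ is not zero.
\end{lemma}

\begin{proof}
Let $I=I(j)$ and $z=\sum_{h\in I}v_hx^h$. Put $\omega_a(z)=\min\{W,|z_a|\}$ for $a\ne j$, put $\omega_j(z)=0$, and let $\Phi=\sum_a|z_a|\omega_a(z)$. From \eqref{rho}, and from the private anchors given by Lemma \ref{private},
\begin{equation}\label{Phi}
F_j(z)\ge\frac\Phi2-\lambda\sum_h|v_hx_{hj}|,\qquad\Phi\ge c_0^2k\sum_h|v_h|\min\{W,c_0|v_h|\}.
\end{equation}
We claim that, with $C$ depending only on $c_0$ and $C_0$,
\begin{equation}\label{omega}
F_j(z)\le0\quad\Longrightarrow\quad\|\omega(z)\|_2\le C(k+L^4).
\end{equation}
If $k\le L^3$, then $\|\omega(z)\|_2\le W\sqrt{|T|}\le CL^4$. If $k>L^3$, then $W\ge L$, so $4\lambda|x_{hj}|\le c_0^2kW$ for all $h$ by Lemma \ref{rows}(b). Writing $\Phi=2\Phi-\Phi$ and using both parts of \eqref{Phi}, we get
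\[
\|\omega(z)\|_2^2\le\Phi\le\sum_h|v_h|\big(4\lambda|x_{hj}|-c_0^2k\min\{W,c_0|v_h|\}\big)\le\frac{4\lambda^2\|X_j\|_2^2}{c_0^3k}\le Ck^2 .
\]
Indeed, the terms with $c_0|v_h|\ge W$ are at most zero, and each other term is bounded by maximizing a quadratic. This proves \eqref{omega}.

(a) If the piecewise linear function $F_j$ has no minimizer over $V_I$, it is unbounded below on $V_I$, and hence on $V$. Otherwise a minimizer $z^0$ satisfies $F_j(z^0)\le F_j(0)=0$. By \eqref{rho} and \eqref{omega}, the vector $g^J$ of Section \ref{sub:loc} is admissible when $R$ is large. So \eqref{same} applies.

(b) For any $i$ and $j$, let $\tilde z$ be the output of Step 1 with $V$ replaced by $V_{I\setminus\{i\}}$. It is independent of $x^i$, and $\omega(\tilde z)$ is admissible by \eqref{omega}. Apply Lemma \ref{small} to the one-row matrix $x^i$. With probability $1-o(1)$, for all $i$ and $j$,
\[
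\sum_a\omega_a(\tilde z)|x_{ia}|\le k .
\]
Now let $j$ be an anchor of $i$. Since $\|X_j\|_\infty\le k^{1/4}=o(W)$, \eqref{Phi} shows that $F_j(z)\to\infty$ as $z\to\infty$ in $V_I$. The minimizers therefore form a non-empty compact set, and $z^j$ is the first of them. If the coefficient of $x^i$ in $z^j$ were zero, we would have $z^j=\tilde z$. But by \eqref{rho}, the derivative of $F_j$ at $\tilde z$ in the direction $\operatorname{sign}(x_{ij})x^i$ is at most
\[
\sum_{a\ne j}(1+\omega_a(\tilde z))|x_{ia}|-\lambda|x_{ij}|\le(C_0+1)k-\lambda c_0<0 .
\]
This contradicts minimality.
\end{proof}

\subsection{The second round}

\begin{lemma}\label{second}
With probability $1-o(1)$, every vector in the list lies in some $V_{I(J)}$, and the list contains a non-zero multiple of every row of $X$.
\end{lemma}

\begin{proof}
Let $J=\{j,j'\}$. By Lemma \ref{first}(a), we may compute $y$ from the versions of Step 1 over $V_{I(j)}$ and $V_{I(j')}$. Defined in this way, $y$ is $\mathcal F_J$-measurable and supported on $T$. The subgradients of $F_{jj'}$ have coordinates bounded by $3$, so \eqref{same} proves the first assertion.

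Fix a row $i$ and an anchor $j$ of $i$. Lemma \ref{private}, applied to $\{j\}$, gives a private anchor $j'$ of $i$. Then $I(j)\cap I(j')=\{i\}$. This condition is symmetric, so we may assume $j<j'$. From here on, private columns refer to $J=\{j,j'\}$.

By Lemma \ref{first}(b), both $z^j$ and $z^{j'}$ agree on $\Pi_i$ with non-zero multiples of $x^i$. So $y=\pm\operatorname{sign}(x^i)$ on $\Pi_i$, with one common sign, and
\begin{equation}\label{corr}
|\ip y{x^i}|\ge0.8\|x^i\|_1 .
\end{equation}
Every other $h\in I$ is missing from $I(j)$ or from $I(j')$, so $y=0$ on $\Pi_h$.

Write a vector of $V_I$ as $z=v_ix^i+z'$, where $z'=\sum_{h\ne i}v_hx^h$, and put $\Sigma=\sum_{h\ne i}|v_h|\|x^h\|_1$. On $\bigcup_{h\ne i}\Pi_h$, where $x^i$ and $y$ vanish, $z'$ has $l_1$ norm at least $0.9\Sigma$. Elsewhere it has $l_1$ norm at most $0.1\Sigma$. Hence
\[
F_{jj'}(z)\ge F_{jj'}(v_ix^i)+(0.9-0.1-0.2)\Sigma,
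\]
and every minimizer is a multiple of $x^i$. It is not zero, because \eqref{corr} gives $F_{jj'}(x^i/\ip y{x^i})\le5/4<F_{jj'}(0)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Suppose that a vector $z\in V_{I(J)}$ has non-zero coefficients on two different rows $h$ and $h'$. By Lemma \ref{private},
\[
\|z\|_0\ge|\Pi_h|+|\Pi_{h'}|\ge\|x^h\|_0-c_0^2k/5+c_0k>\|x^h\|_0 .
\]
By Lemma \ref{second}, Step 3 reaches such a vector only after multiples of all the rows it involves, and so discards it. Since $X$ has rank $n$, the kept vectors are one non-zero multiple of each row. Thus $\hat X$ and $\hat A$ are correct. Setting (I) gives the first half of the theorem.

For the second half, let $A$ have independent standard Gaussian entries. By Theorem \ref{thm:l1}, with probability $1-o(1)$ there is $v$, determined by $X$, with $\|v\|_2=1$ and $X^Tv=0$. Given $X$, the matrix $Y=(A-Avv^T)X$ is independent of the standard Gaussian vector $Av$. If $v_i\ne0$, the column $Ae_i=(A-Avv^T)e_i+v_iAv$ therefore has a density given $X$ and $Y$. Almost surely it is proportional to none of the $n$ columns that the procedure outputs. So the success probability is $o(1)$ on average over $A$, and hence for some invertible $A$. \qed

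\section{Almost square matrices and Theorem \ref{thm:square}}\label{sec:square}

We now work in setting (II). Put $r=p-n$, so that $r\ge Kk^2L^2$ and $k\ge L^{10}$.

We write $f\prec g$ if for each $D$ there is $C_D$, independent of $K$, such that for large $n$ the quantity $f$ is defined and $|f|\le C_Dg$ with probability at least $1-n^{-D}$. These bounds are uniform in all indices and matrix sizes, so they survive polynomially many union bounds.

\begin{lemma}\label{pinv}
Let $Z$ be an $n'\times p'$ model matrix with $n'\le n$, $n/2\le p'\le2n$ and $p'-n'\ge r/2$. For each $D$, it has rank $n'$ with probability at least $1-n^{-D}$. The rows $U^a$ of $U=Z^T(ZZ^T)^{-1}$ satisfy
\[
\sqrt\theta\,\|U^a\|_2\prec\sqrt{L/r}+L^4k^{-3/2},\qquad\|U^a\|_\infty\prec L/k .
\]
\end{lemma}

The proof takes the next two subsections. In them we assume only $p'\ge n/3$ and $p'-n'\ge r/3$ as lower bounds, which leaves room to delete two columns. Put $\kappa=\theta p'$, so that $k/6\le\kappa\le2k$.

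\subsection{The diagonal of the kernel projection}
Let $P_t$ be the orthogonal projection onto the orthogonal complement of the first $t$ rows of $Z$. Put
\[
d_t=p'-t,\qquad M_t=(p'/d_t)P_t .
\]
Call the time $t$ \emph{regular} if $P_t$ has rank $d_t$ and all diagonal entries of $M_t$ lie in $[1/2,2]$. Time $0$ is regular. We show that for each $D$, all times $t\le n'$ are regular with probability at least $1-n^{-D}$.

Condition on the first $t$ rows and suppose that $t$ is regular. Write $M=M_t$ and $d=d_t$, and let $x$ be the next row. The matrix $M$ is positive semidefinite and $M^2=(p'/d)M$, so
\begin{equation}\label{ward}
\operatorname{tr}M=p',\qquad|M_{ja}|\le2,\qquad\theta\sum_aM_{ja}^2=\frac{\kappa M_{jj}}d\le\frac{Ck}r .
\end{equation}
By Lemma \ref{mgf}(b), $(Mx)_j\prec L$ and $u_j:=\sum_{a<j}M_{ja}x_a\prec L$. Now
\[
x^TMx=\sum_jM_{jj}x_j^2+2\sum_ju_jx_j .
\]
The first sum has mean $\kappa$. Its deviation is $\prec\sqrt{kL}$ by Bernstein's inequality, since $\E x_j^{2q}\le\theta C^qq!$. For the second sum, truncate each $u_j$ at $C_DL$ and use the last part of Lemma \ref{mgf}(b). This bounds it by $\prec L^{3/2}\sqrt k$. Hence
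\begin{equation}\label{quad}
x^TMx/\kappa-1\prec L^{3/2}/\sqrt k .
\end{equation}

When $x^TMx>0$, the rank drops by one and $P_{t+1}=P_t-P_txx^TP_t/(x^TP_tx)$. For a fixed $j$ this reads
\begin{equation}\label{step}
(M_{t+1})_{jj}=\frac d{d-1}\,M_{jj}\Big(1-\frac{\kappa}{x^TMx}\,\zeta_t\Big),\qquad\zeta_t:=\frac{(Mx)_j^2}{\kappa M_{jj}} .
\end{equation}
By \eqref{ward}, $\zeta_t$ has conditional mean exactly $1/d_t$ and bounded conditional second moment. Also $\zeta_t\prec L^2/k$.

Let $t_0$ be the first irregular time, or $n'$ if there is none. Take $D\ge4$, and truncate the $\zeta_t$ with $t<t_0$ at $B=C_DL^2/k$. By the Cauchy--Schwarz inequality, this changes each conditional mean by $O(n^{-2})$. The conditional variances now add up to at most $B\sum_t1/d_t=O(BL)$.

Freedman's inequality \cite{Fr} says that a martingale starting at $0$, with increments bounded by $B$ and total conditional variance at most $\sigma^2$, exceeds $u$ in absolute value with probability at most $2\exp(-u^2/(2\sigma^2+2Bu))$. It gives
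\[
\sum_{t<t_0}(\zeta_t-1/d_t)\prec L^2/\sqrt k,\qquad\text{and hence}\qquad\sum_{t<t_0}\zeta_t\prec L .
\]
Take logarithms in \eqref{step}, sum over $t<t_0$, and use \eqref{quad}. We obtain
\[
\log(M_{t_0})_{jj}\prec\frac{L^2}{\sqrt k}+\frac1r+\Big(\frac{L^{3/2}}{\sqrt k}+\frac{L^2}k\Big)L=o(1).
\]
Outside the exceptional events, $t_0$ is therefore regular. So there is no irregular time.

\subsection{The pseudoinverse}
Write $M(Z)=M_{n'}$. Suppose we know, for some $\nu\le1$, that the off-diagonal entries of $M(\cdot)$ are $\prec\nu$ for all the allowed model matrices with $p'$ columns. By the previous subsection, this holds with $\nu=1$.

Let $x$ be the $i$th row of $Z$, and let $M'$ be the matrix $M(\cdot)$ formed from the other rows. It is independent of $x$. The vector $M'x/(x^TM'x)$ lies in the row space of $Z$, has inner product $1$ with $x$, and is orthogonal to the other rows. It is therefore the $i$th column of $U$. By \eqref{ward}, \eqref{quad} and Lemma \ref{mgf}(b),
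\[
U_{ai}\prec\frac1k\Big(|Z_{ia}|+\sqrt{kL/r}+\nu L\Big).
\]
We have $\|Z_a\|_2^2\prec k$, $Z_{ia}\prec\sqrt L$, $\theta n'\le k$ and $\theta/k=1/p\le1/r$. It follows that
\begin{equation}\label{Ubound}
\sqrt\theta\,\|U^a\|_2\prec\sqrt{L/r}+\nu L/\sqrt k,\qquad\|U^a\|_\infty\prec L/k .
\end{equation}

Next consider a model matrix $Z^+$ with $p'+1$ columns. Let $b$ be its $j$th column, and let $Z$ consist of the others. The vector $M(Z^+)e_j/M(Z^+)_{jj}$ is the shortest vector in $\ker Z^+$ whose $j$th coordinate is $1$. Its remaining coordinates form the shortest solution of $Zw=-b$, which is $-Ub$. Since $b$ is independent of $U$, Lemma \ref{mgf}(b) and \eqref{Ubound} give, for $a\ne j$,
\[
M(Z^+)_{aj}\prec\frac L{\sqrt r}+\frac{\nu L^{3/2}}{\sqrt k}+\frac{L^2}k\le\frac{\nu L^{3/2}}{\sqrt k}+\frac{2L^2}k .
\]
Start from $\nu=1$ for matrices with $p'-2$ columns. We obtain $\nu=L^{3/2}/\sqrt k$ for $p'-1$ columns, and then $\nu=L^3/k$ for $p'$ columns. Inserting the last value in \eqref{Ubound} proves Lemma \ref{pinv}. \qed

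\subsection{Proof of Lemma \ref{local} in setting (II)}
The rank of $X$ is $n$ by Lemma \ref{pinv}. Condition on $\mathcal F_J$, and suppose that $g=g^J$ is admissible and $|T|\le3C_0^2k^2$. Then $|T|\le r/2$, so Lemma \ref{pinv} applies to the submatrix $Z$ of $X$ with rows $I^c$ and columns $T^c$.

For $i\in I^c$, put $b_i=\sum_{a'\in T\setminus J}x_{ia'}g_{a'}$. The entries in these sums are independent of $Z$, and
\[
(Ub)_a=\sum_{i\in I^c}\ \sum_{a'\in T\setminus J}U_{ai}\,g_{a'}\,x_{ia'} .
\]
We have $\|g\|_2\le2Rk$ and $\|g\|_\infty\le W$. Lemmas \ref{mgf}(b) and \ref{pinv} give
\[
(Ub)_a\prec k\sqrt L\Big(\sqrt{L/r}+L^4k^{-3/2}\Big)+\frac{WL^2}k\le K^{-1/2}+o(1).
\]
For a large constant $K$, we get $\|Ub\|_\infty<1$ except with probability $n^{-10}$.

Let $z=X^Tv\ne0$, with $v$ supported on $I^c$. Then $z_{T^c}=Z^Tv\ne0$, because $Z$ has full row rank. As $ZU$ is the identity,
\[
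|\ip gz|=|\ip bv|=|\ip{Ub}{Z^Tv}|<\|z_{T^c}\|_1 .
\]
The union bound over $J$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:square}}
By Section \ref{sec:alg}, the algorithm now succeeds in setting (II) as well. Take $C=4K$, and keep $p=n+\lceil4K(\theta n)^2L^2\rceil$ samples. If $p\le2n$, then $k\le2\theta n$ and we are in setting (II). Otherwise $p>2n=2p_*$, and Theorem \ref{thm:main} applies with $\eps=1$. \qed

\subsection{Concluding remarks}
Every $n$-dimensional subspace of $\R^p$ has a basis of vectors with at most $p-n+1$ non-zero entries each. So $X$ cannot be the sparsest basis of its row space unless $p-n$ is at least about $\theta n$. Theorem \ref{thm:square} uses roughly the square of this surplus, and we do not know whether an efficient algorithm can use less. We have not optimized the exponent $10$ in that theorem. For $\log n\le\theta n<\log^{10}n$, our results give only $p=(1+o(1))n$.

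\end{document}
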